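# Voronoi Evolution Landscapes in Hopfield Neural Networks at Linear Capacity via One Rewired Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield Neural Network (HNN) that stores two messages and keeps a neuron's state at ties is a perfect decoder: every state with a unique nearest message or anti-message converges to it. With three random messages this fails, because mixture states capture cues that are far from ambiguous. We show that rewiring **a single neuron** restores nearest-message decoding, up to an arbitrarily thin boundary layer, for a number of random messages **linear in the network size** $N$. The network keeps its $N$ binary neurons, symmetric pairwise weights, zero diagonal and zero thresholds. For every small $\varepsilon$ it stores $\varepsilon^9N$ messages so that, with high probability, **every** state that is $\varepsilon N$ closer to one message or anti-message than to all others converges **exactly** to it. In particular, the network corrects $(1/4-\varepsilon)N$ adversarial errors. Both the fraction $1/4$ and the linear order of the capacity are optimal. With at most $N^{1/6}$ messages, almost all of the $2^N$ states are decoded correctly. The proof rests on a Sturm comparison for a raised-cosine distribution of the new weights.

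## 1 Introduction

Associative memories are among the few neural networks whose decisions can be studied exactly, and their link to attention layers has drawn new interest to them (Ramsauer et al., 2021). The most transparent behavior such a memory could have is to return the stored item closest to its input. Its basins of attraction would then be the Voronoi cells of the stored items.

The network of Hopfield (1982) achieves this only in part. McEliece et al. (1987) showed that Hebbian weights correct any fraction of *random* errors below $1/2$ at suitable loads, which suggests a roughly spherical basin of radius $N/2$. For *arbitrary* errors, Komlós & Paturi (1988) proved a radius of $0.024N$ with fewer than $N/(4\ln N)$ messages.

The recent study *Decoding the Symmetry of Evolution Landscapes in Hopfield Neural Networks* (Anonymous, n.d.) classifies all synchronous trajectories for one and two messages under a tie-retaining rule. Its classification has a geometric reading. A state converges precisely when its nearest message or anti-message is unique, and it converges to that one. Cycles occur only on the boundaries between Voronoi cells.

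That study leaves larger numbers of messages open. For Hebbian weights the picture breaks down at three, where stable mixtures appear (Amit et al., 1985). We ask whether this failure belongs to the architecture or only to the weights. Our contributions are the following.

- We introduce the **Graded Hub Rule**, which replaces the connections of one neuron in a Hebbian or projection network.
- We prove that its limiting overlap dynamics has **exactly the Voronoi cells as basins**, with a tolerance to perturbations that does not depend on the number of messages (Theorem 1).
- We prove that the finite network is a **nearest-message decoder for all inputs outside a thin boundary layer, at linear capacity** (Theorem 2). Corollaries give the optimal worst-case radius $N/4$, the random-error radius $N/2$, and correct decoding of almost all states at polynomial loads.

## 2 GRADED HUB RULE

Let $N\ge3$ and $M\ge2$. The messages $\xi^1,\dots,\xi^M\in\{\pm1\}^N$ are independent and uniform. They form the columns of a matrix $\Xi$, whose rows are $\xi_i\in\{\pm1\}^M$. We call the $2M$ vectors $\pm\xi^\mu$ the *signed messages*.

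All neurons of a state $V=(v_i)$ are updated together by the Rectified Update Rule of Anonymous (n.d.):

$$
v_i(t+1)=\begin{cases}\operatorname{sign}X_i(t),&X_i(t)\ne0,\\ v_i(t),&X_i(t)=0,\end{cases}
\qquad X_i(t)=\sum_jW_{ij}v_j(t).\tag{1}
$$

We start from the Hebbian matrix or from the projection matrix of Personnaz et al. (1985). With $G=\Xi^\top\Xi/N$, these are

$$
A=\tfrac1N\,\Xi Q\,\Xi^\top,\qquad Q=I\ \text{(Hebbian)},\qquad Q=G^{-1}\ \text{(projection)}.
$$

Fix a small $\varepsilon>0$ and put

$$
\rho=\varepsilon^{3.2},\qquad \nu=\varepsilon^{4.4},\qquad \alpha=\varepsilon^9,\qquad L=\ln(1+\varepsilon^{-6}).
$$

Let $g$ and $h$ be the odd functions that equal $1$ on $[1,\infty)$ and are given on $[0,1]$ by

$$
g(x)=x+\frac{\sin\pi x}{\pi},\qquad h(x)=\frac{\ln(1+x/\varepsilon^6)}{L}.
$$

Set $\tilde g=(1-\rho)g+\rho h$. Then $\tilde g'/2$ is a symmetric probability density on $[-1,1]$. Its main part is the raised cosine $(1+\cos\pi x)/2$.

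**Definition 1** (Graded Hub Rule). *Draw $\tau_1,\dots,\tau_N$ with density $\tilde g'/2$, independently of each other and of the messages. Choose $\theta_1,\dots,\theta_{N-1}$ such that*

$$
\theta_i=\tau_i\ \text{ if }\tau_i<\tfrac12,\qquad |\theta_i-\tau_i|\le\frac\nu8,\qquad \sum_{i<N}\theta_i\xi_i^\mu=\xi_N^\mu\ \text{ for all }\mu.\tag{2}
$$

*Give $W$ a zero diagonal, and for distinct $i,j<N$ set*

$$
W_{ij}=(1+\nu)A_{ij},\qquad W_{iN}=W_{Ni}=\theta_i .
$$

The system (2) is a linear feasibility problem, which we show is solvable with high probability. Up to a common scale factor, only the connections of neuron $N$, the *hub*, have changed. The dynamics still commutes with $V\mapsto-V$.

The hub acts as a frozen random threshold on each other neuron. The thresholds are spread widely enough that a population of neurons responds to its input in a graded way. They are also bounded, so they never overturn a stored message. Their law is symmetric, so the hub may start in either state.

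## 3 THEORETICAL RESULTS FOR THE OVERLAP MAP

Let $\chi$ be uniform on $\{\pm1\}^M$, and let $\|\cdot\|$ be the Euclidean norm. For an odd, nondecreasing, Lipschitz function $f$ with $|f|\le1$, define

$$
T_f(w)=\mathbb E[\chi\,f(\chi\cdot w)],\qquad T=T_g.
$$

By Bessel's inequality and $\mathbb E|\chi_j\pm\chi_k|=1$, these maps take values in

$$
D=\{w\in\mathbb R^M:\ \|w\|\le1,\ \ |w_j|+|w_k|\le1\text{ for }j\ne k\}.
$$

**Definition 2** (Gap). *The gap and the angular gap of $w\ne0$ in favor of the first message are*

$$
d(w)=w_1-\max_{j\ge2}|w_j|,\qquad z(w)=d(w)/\|w\|.
$$

**Theorem 1** (The leading overlap wins). *For every $\beta\in(0,1)$ there is $c_\beta>0$ such that the following holds for all $M\ge2$ and $\zeta\in(0,1]$. Let $w(0),w(1),\ldots\in D$ satisfy*

$$
\|w(0)\|\ge\tfrac15,\qquad z(w(0))\ge\zeta,\qquad \|w(t+1)-T(w(t))\|\le c_\beta\zeta^3\ \text{ for all }t.
$$

*Then $w_1(t)\ge1-\beta$ for some $t\le\zeta^{-2}/c_\beta$.*

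*Proof.* See Appendix A.1. ∎

**Corollary 1** (Exact Voronoi basins). *The $T$-orbit of $w\in D$ converges to $e_1=(1,0,\dots,0)$ if and only if $w_1>|w_j|$ for all $j\ge2$.*

*Proof.* See Appendix A.2. ∎

## 4 THEORETICAL RESULTS OF HNNs WHEN MEMORIZING MANY MESSAGES

### 4.1 PREPARATION

The overlap vector of a state is $m(V)=\Xi^\top V/N$. If $r_\mu$ is the Hamming distance from $V$ to $\xi^\mu$, then $m_\mu=1-2r_\mu/N$. Let $r\le r'$ be the two smallest Hamming distances from $V$ to the signed messages. Then $2(r'-r)/N$ is the difference between the two largest values of $|m_\mu|$.

**Definition 3** (Clear state). *A state $V$ is $\varepsilon$-clear if*

$$
\frac{2(r'-r)}N\ \ge\ \varepsilon\|m(V)\|+\varepsilon^7 .
$$

Apart from the last term, this condition involves only the direction of $m(V)$. A faint cue therefore needs only a proportionally small lead.

### 4.2 THE EVOLUTION LANDSCAPE

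**Theorem 2** (Nearest-message decoding). *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and assume one of two cases.*

*Case 1: $A$ is the **projection** matrix and $M\le\varepsilon^9N$.*

*Case 2: $A$ is the **Hebbian** matrix and $M\le\varepsilon^9N/\ln N$.*

*With probability at least $1-Ce^{-\varepsilon^9N}-N^{-10}$, the Graded Hub Rule is well defined and the following hold simultaneously for all states.*

1. *Every $\varepsilon$-clear state reaches its nearest signed message within $\varepsilon^{-3}+\log_2N$ updates and remains there.*
2. *Every state with $r'-r\ge\varepsilon N$ is $\varepsilon$-clear.*

*Proof.* See Appendix A.3. ∎

Thus all spurious fixed points and cycles, together with their entire basins, lie in the layer of unclear states along the Voronoi boundaries. A clear state passes through three phases.

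- **Amplification.** Faint overlaps grow to constant size, and the leader is retained.
- **Selection.** The leader suppresses all competitors, by Theorem 1.
- **Cleaning.** The number of wrong neurons is at least halved at each update.

### 4.3 CONVERGENCE DOMAINS

**Corollary 2** (Optimal complete convergence domain). *On the event of Theorem 2, every state within distance $(1/4-\varepsilon)N$ of a signed message converges to it. Moreover:*

1. *No decoder corrects all patterns of at most $\lceil N/4\rceil$ errors around every signed message.*
2. *If $M\ge CN$ for a large absolute constant $C$, then with probability at least $1-e^{-N}$ no zero-diagonal network under (1) fixes all messages and corrects every single error.*

**Corollary 3** (Spheres of radius up to $N/2$). *On the event of Theorem 2, fix a signed message and a distance at most $(1/2-\varepsilon)N$. All but a fraction $2Me^{-\varepsilon^2N/64}$ of the states at that distance converge to the message.*

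**Corollary 4** (Almost all states). *Let $N\to\infty$ with $2\le M\le N^{1/6}$, and take $\varepsilon=(M\ln N/N)^{1/9}$. For either choice of $A$, with probability tending to one, $(1-o(1))2^N$ states converge to their nearest signed message.*

*Proof.* The three corollaries are proved in Appendix A.4. ∎

## 5 AN EXAMPLE WITH THREE MESSAGES

Fix $M=3$ and let $N\to\infty$. The mixture $\operatorname{sign}(\xi^1+\xi^2+\xi^3)$ has overlaps $(\frac12,\frac12,\frac12)$. Correcting one fifth of its disagreements with $\xi^1$ gives a cue with overlaps $(0.6,0.4,0.4)$. This cue lies at distance $0.2N$ from $\xi^1$ and $0.3N$ from each other message.

Since $0.4+0.4>0.6$, the unmodified Hebbian and projection networks send the cue to the mixture, where it stays. The map $T$ instead sends $(a,b,b)$ to $(a',b',b')$, where

$$
a'=\frac{g(a+2b)+2g(a)+g(a-2b)}4,\qquad b'=\frac{g(a+2b)-g(a-2b)}4 .
$$

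Table 1: Limiting overlaps $(a,b)$, evaluated from the formulas.

| STEP | UNMODIFIED | MAP $T$ |
|---|---|---|
| 0 | (0.60, 0.40) | (0.60, 0.40) |
| 1 | (0.50, 0.50) | (0.60, 0.35) |
| 2 | (0.50, 0.50) | (0.66, 0.29) |
| 3 | (0.50, 0.50) | (0.75, 0.21) |
| 4 | (0.50, 0.50) | (0.89, 0.10) |
| 5 | (0.50, 0.50) | (0.99, 0.01) |

## 6 CONCLUSION

First, the Voronoi landscape of the two-message network extends to linearly many random messages, up to a thin boundary layer, within the classical architecture. Second, it suffices to rewire one neuron of a standard network. Third, the resulting worst-case radius is asymptotically the best available to any decoder.

The analysis has limitations. The constant $\varepsilon_0$ comes from a compactness argument and is not explicit, and the exponent $9$ is not optimized. The hub's weights are much larger than the others. Nothing is claimed inside the boundary layer, which at linear load contains most states, since most states resemble no message. Correlated messages and asynchronous updates remain open.

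# Appendix

Section A contains the proofs, and Section B discusses related work. The letters $c,C$ denote positive absolute constants whose values may change.

## A PROOFS OF THE MAIN TEXT

### A.1 PROOF OF THEOREM 1

Let $U$ be uniform on $[-1,1]$ and independent of everything else. Write $R_{jk}=\sum_{l\ne j,k}w_l\chi_l$. Averaging over one sign, or over two, gives

$$
T_f(w)_j=w_j\,\mathbb E f'(\chi\cdot w-w_j\chi_j+w_jU),\tag{3}
$$

$$
T_f(w)_j\pm T_f(w)_k=(w_j\pm w_k)\,\mathbb E f'\big(R_{jk}+(w_j\pm w_k)U\big).\tag{4}
$$

The map $T_f$ commutes with permutations and sign changes of coordinates. By (3) and (4), it weakly preserves the signs of the coordinates and the order of their absolute values. When studying one step from $w$ with $d=d(w)>0$, we may therefore assume

$$
w_1=a>w_2=b\ge w_3\ge\dots\ge0 .
$$

Then $d=a-b$ and

$$
d(T_f(w))=d\cdot\mathbb E f'(R_{12}+dU).\tag{5}
$$

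For $f=g$, denote the expectation in (3) by $\omega_j$. The function $g'$ is $\pi$-Lipschitz, takes values in $[0,2]$, and satisfies $g'(x)\ge2-5x^2$. Hence

$$
\omega_j\ge2-5\|w\|^2.\tag{6}
$$

The Jacobian $\mathbb E[\chi\chi^\top g'(\chi\cdot w)]$ lies between $0$ and $2I$. So $T$ is $2$-Lipschitz and $\|T(w)\|\le2\|w\|$.

**Lemma A.1** (No step destroys the gap). *There is an absolute $c_0\in(0,1]$ such that $z(T(w))\ge c_0z(w)$ for all $w\in D$ with $d(w)>0$.*

*Proof.* The sum $R_{12}$ has variance at most $1$ and coefficients at most $b\le1/2$. Make each term of variance at least $1/32$ into its own group. Pack the remaining terms into groups of variance in $[1/32,1/16]$, with at most one smaller group. There are at most $33$ groups.

Each group sum has absolute value at most $1/2$ with probability at least $3/4$. Given these absolute values, the signs can be taken independent and uniform. If all the absolute values are at most $1/2$, a greedy choice of signs keeps the total in $[-1/2,1/2]$. Thus $\mathbb P(|R_{12}|\le1/2)\ge(3/8)^{33}$.

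Also $\mathbb P(|dU|\le1/4)\ge1/4$, and $g'\ge g'(3/4)>0$ on $[-3/4,3/4]$. The claim follows from (5) and $\|T(w)\|\le2\|w\|$. ∎

The next lemma is the reason for choosing the raised cosine. By (4), it says that if the sum of two overlaps is not shrinking appreciably, then their difference is multiplied by a larger factor than their sum.

**Lemma A.2** (Sturm comparison). *There are absolute $\gamma_1,c_1\in(0,1]$ with the following property. Let $s\in[0,1]$. Let $R$ be a finite weighted sum of independent uniform signs, with variance at most $1$ and largest absolute coefficient $q\le\max(2/5,s/2)$. Put $\lambda(u)=\mathbb E g'(R+uU)$. If $\lambda(s)\ge1-\gamma_1$, then*

$$
\lambda(u)-\lambda(s)\ge\tfrac14c_1(s^2-u^2)\qquad(0\le u\le s).
$$

*Proof.* **Step 1: identities for any symmetric random variable $R$.** Let $\operatorname{clip}(x)=\max(-1,\min(x,1))$. The function $g$ is twice continuously differentiable, and

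$$
g''=-\pi^2(g-\operatorname{clip})\quad\text{on }\mathbb R .
$$

Put $\psi(u)=\mathbb Eg(R+u)$ and $p(u)=\mathbb P(|R+uU|>1)$. By symmetry, $\psi(u)=u\lambda(u)$ and $\mathbb E\operatorname{clip}(R+u)=u(1-p(u))$. Therefore

$$
\psi''(u)=-\pi^2u\,[\lambda(u)-1+p(u)].\tag{7}
$$

Since $u^2\lambda'=u\psi'-\psi$ has derivative $u\psi''$, we obtain for $u>0$

$$
-\frac{\lambda'(u)}u=\pi^2\int_0^1y^2\,[\lambda(uy)-1+p(uy)]\,dy.\tag{8}
$$

Let $H(u)=\psi(u)-u$. By (7),

$$
\big(H'\sin\pi u-\pi H\cos\pi u\big)'=(H''+\pi^2H)\sin\pi u=-\pi^2u\,p(u)\sin\pi u\le0
$$

on $(0,1)$. The differentiated expression vanishes at $0$, so

$$
H(u)/\sin\pi u\ \text{ is nonincreasing on }(0,1).\tag{9}
$$

Consequently,

$$
\lambda(s)\ge1\quad\Longrightarrow\quad\lambda\ge1\text{ on }[0,s].\tag{10}
$$

For $s<1$ this follows from (9) and continuity. For $s=1$, the inequality $\mathbb Eg(R+1)\ge1$ forces $R\ge0$ almost surely. Then $R=0$, and (10) follows from $g(u)\ge u$ on $[0,1]$.

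**Step 2: a uniform bound.** It suffices to find $\gamma_1,c_1$ such that $-\lambda'(u)/u\ge c_1/2$ on $(0,s]$. Suppose there are none. Then there are admissible $R_n,s_n,q_n$ and points $u_n\in(0,s_n]$ with

$$
\lambda_n(s_n)\ge1-1/n,\qquad-\lambda_n'(u_n)/u_n<1/n .
$$

The variance bound gives tightness. Along a subsequence, $R_n$ converges in law to a symmetric $R$, and $(s_n,q_n,u_n)\to(s,q,u)$. In the limit $\lambda(s)\ge1$, so $\lambda\ge1$ on $[0,s]$ by (10).

Apply the portmanteau theorem and Fatou's lemma to (8). This gives

$$
\int_0^1y^2\,[\lambda(uy)-1+p(uy)]\,dy\le0.
$$

Both $\lambda(uy)-1$ and $p(uy)$ are nonnegative, so both vanish for almost every $y$. Letting $y\to0$ yields $\lambda(0)=1$ and $|R|\le1$ almost surely. Since $g'(x)=1+\cos\pi x$ on $[-1,1]$,

$$
\mathbb E\cos\pi R=0.\tag{11}
$$

In particular $R$ is not identically zero, so $s<1$ by Step 1.

We claim that $|R|\le1-s$ almost surely. This is already known if $s=0$. If $s>0$, the function in (9) tends to $0$ at the origin and is nonnegative at $s$. Thus $H=0$ on $[0,s]$. By (7), $p=0$ on $(0,s)$, which proves the claim.

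Conditioning on all terms but the largest shows that $\mathbb P(|R_n|\ge q_n)\ge1/2$. Hence $\mathbb P(|R|\ge q)\ge1/2$, and so $q\le1-s$. Together with $q\le\max(2/5,s/2)$, this gives $q\le2/5$.

For large $n$, all coefficients $x$ of $R_n$ therefore satisfy $|x|\le0.45$. On this range $\cos\pi x\ge e^{-Cx^2}$. By independence, $\mathbb E\cos\pi R_n\ge e^{-C}$, contradicting (11). ∎

**Lemma A.3** (Slow steps widen the angular gap). *There are absolute $\gamma_0,c_2\in(0,1]$ such that, if $w\in D$, $\|w\|\ge1/5$, $z=z(w)>0$ and $\|T(w)-w\|\le\gamma_0$, then*

$$
z(T(w))\ge z+c_2z^3(1-z).
$$

*Proof.* Write $\sigma=\|w\|$. For $j\ge2$, put $\lambda_j(u)=\mathbb Eg'(R_{1j}+uU)$. By (3) and (4),

$$
a\omega_1\pm w_j\omega_j=(a\pm w_j)\,\lambda_j(a\pm w_j).\tag{12}
$$

We first bound $|\lambda_j(a+w_j)-1|$ in two ways. By (12) it is at most $2\gamma_0/a$.

For the second bound, every $\omega_k$ is within $\pi a$ of $\mathbb Eg'(\chi\cdot w)$, because $\mathbb E|U-\chi_k|=1$. Some $\omega_k$ is within $\gamma_0/\sigma\le5\gamma_0$ of $1$. Finally, $\lambda_j(a+w_j)$ is a weighted mean of $\omega_1$ and $\omega_j$. Thus

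$$
|\lambda_j(a+w_j)-1|\le\min(2\gamma_0/a,\ 5\gamma_0+2\pi a)\le12\sqrt{\gamma_0}.
$$

Take $12\sqrt{\gamma_0}\le\gamma_1$. Lemma A.2 applies to $j=2$, since $w_3\le(a+b)/2$. If $b\le2/5$, it applies to every $j\ge2$. Whenever it applies,

$$
\Delta_j:=\lambda_j(a-w_j)-\lambda_j(a+w_j)\ge c_1aw_j .
$$

Put $\lambda_*=\lambda_2(d)$, so that $d(T(w))=\lambda_*d$.

**Case 1: $b>2/5$.** Here $\lambda_*\ge1-12\sqrt{\gamma_0}+4c_1/25$, while $\|T(w)\|\le(1+5\gamma_0)\sigma$. For sufficiently small $\gamma_0$, this gives $z(T(w))\ge(1+c_1/10)z$.

**Case 2: $b\le2/5$.** Solving (12), for $j\ge2$ with $w_j>0$, gives

$$
\omega_1-\omega_j=\frac{a^2-w_j^2}{2aw_j}\Delta_j\ge\frac{c_1}2(a^2-b^2).
$$

It also gives

$$
\lambda_*-\omega_1=\frac{a+b}{2a}\Delta_2\ge\frac{c_1}2(ab+b^2).
$$

Hence $\lambda_*-\omega_1\ge c_1ab/2$, and $\lambda_*-\omega_j\ge c_1a^2/2$ for these $j$. It follows that

$$
\|T(w)\|^2\le\lambda_*\sum_j\omega_jw_j^2\le\lambda_*^2\sigma^2-\frac{c_1}2\lambda_*a^2(\sigma^2-ad).
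$$

Using $ad\le\sigma^2z$ and $\lambda_*\le2$, we get

$$
\|T(w)\|^2\le\lambda_*^2\sigma^2\Big(1-\frac{c_1}4a^2(1-z)\Big).
$$

Therefore $z(T(w))\ge z\,(1+c_1a^2(1-z)/8)$. Since $a\ge z/5$, the choice $c_2=c_1/200$ covers both cases. ∎

*Proof of Theorem 1.* Write $\eta=c_\beta\zeta^3$, with $c_\beta\le1/10$ to be chosen.

**The norm stays large.** For a unit vector $y$, the quantity $y\cdot T(\sigma y)$ is nondecreasing in $\sigma$. By (6), it is at least $0.36$ at $\sigma=1/5$. Hence $\|T(w(t))\|\ge0.36$ and $\|w(t)\|\ge1/5$ for all $t$. Outside the ball of radius $1/5$ the function $z$ is $20$-Lipschitz, so each perturbation changes it by at most $20\eta$.

**Slow states near an axis are near $e_1$.** For $\gamma\le\gamma_0$, call $w$ *slow* if $\|T(w)-w\|\le\gamma$, and *fast* otherwise. Suppose $w\in D$ is slow, $\|w\|\ge1/5$ and $z(w)\ge1-\gamma^2$. Then $\|w-w_1e_1\|\le\sqrt2\gamma$. As $T(w_1e_1)=g(w_1)e_1$, we obtain

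$$
\frac{\sin\pi w_1}\pi=g(w_1)-w_1\le4\gamma,\qquad w_1\ge\frac{1-\gamma^2}5 .
$$

Fix $\gamma=\gamma(\beta)$ so small that these inequalities force $w_1\ge1-\beta$.

**There are few fast steps.** Let $\Gamma(x)=\int_0^xg$ and $F(w)=\mathbb E\Gamma(\chi\cdot w)-\|w\|^2/2$. Then $|F|\le1/2$ on $D$. Convexity of $\Gamma$ gives

$$
F(w')-F(w)\ge\tfrac12\|T(w)-w\|^2-\tfrac12\|T(w)-w'\|^2 .
$$

Summing over time shows that, if $t_*\eta^2\le1$, at most $K=\lceil3/\gamma^2\rceil$ of the first $t_*$ states are fast.

**Conclusion.** Put

$$
c_3=\frac{c_2\gamma^2}2,\qquad\zeta'=\Big(\frac{c_0}2\Big)^K\zeta,\qquad t_*=(K+1)\Big(\Big\lceil\frac2{c_3\zeta'^2}\Big\rceil+1\Big).
$$

Choose $c_\beta$ so small that, for all $\zeta\in(0,1]$,

$$
t_*\eta^2\le1,\qquad20\eta\le\min(c_0\zeta'/2,\ c_3\zeta'^3),\qquad t_*\le\zeta^{-2}/c_\beta .
$$

Suppose $w_1(t)<1-\beta$ for all $t<t_*$. Then every slow state in this period has $1-z>\gamma^2$.

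While $z\ge\zeta'$, a fast step multiplies $z$ by at least $c_0/2$, by Lemma A.1. A slow step increases $z$ by at least $c_3z^3$, by Lemma A.3. By induction, $z\ge\zeta'$ throughout the period.

Each slow step therefore decreases $z^{-2}$ by at least $c_3/2$. A run of consecutive slow steps thus has length less than $2/(c_3\zeta'^2)$. There are at most $K+1$ such runs and $K$ fast steps. Their total length is less than $t_*$, a contradiction. ∎

### A.2 PROOF OF COROLLARY 1

If $w_1\le|w_j|$ for some $j\ge2$, then (3) and (4) preserve this inequality, and the orbit cannot tend to $e_1$.

Otherwise the gap remains positive by Lemma A.1, and the norm eventually reaches $1/5$ by (6). Theorem 1 then brings the orbit arbitrarily close to $e_1$. This fixed point is attracting, because $g'(\pm1)=0$ makes the Jacobian vanish there. ∎

### A.3 PROOF OF THEOREM 2

Throughout, $\varepsilon$ is smaller than a suitable absolute constant. We use two standard results.

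- **Singular values** (Vershynin, 2018, Theorem 4.6.1). Let $B$ be a $k\times M$ matrix of independent uniform signs. With probability at least $1-2e^{-t^2}$, every unit vector $y$ satisfies $\big|\|By\|-\sqrt k\big|\le C(\sqrt M+t)$.
- **Uniform frequencies** (ibid., Theorem 8.3.23, with the bounded differences inequality). Take $n$ independent samples from one law and a class of sets of VC dimension $v$. With probability at least $1-e^{-t}$, all empirical frequencies are within $C\sqrt{(v+t)/n}$ of their probabilities.

**Lemma A.4** (Typical messages). *Put $\delta=C\sqrt{\alpha L}$. With the probability stated in Theorem 2, the following hold.*

*(a) $\|G-I\|\le\delta$.*

*(b) For $0<\beta\le1$, every submatrix $\Xi_S$ with at most $\beta N$ rows has $\|\Xi_S\|^2\le CN(\alpha+\beta\ln(e/\beta))$.*

*(c) Let $B$ be any intersection of at most three open or closed affine half-spaces in $\mathbb R^{M+1}$. Let $\phi=1$, or $\phi(x)=(y\cdot x)_+$ for any unit vector $y$. Then*

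$$
\Big|\frac1N\sum_i\phi(\xi_i)\mathbf 1_B(\xi_i,\tau_i)-\mathbb E\,\phi(\xi_1)\mathbf 1_B(\xi_1,\tau_1)\Big|\le\delta .
$$

*(d) Let $A^\circ$ be $A$ with its diagonal, last row and last column set to zero. Then $\xi_i^\mu(A^\circ\xi^\mu)_i\ge1-\nu/4$ for all $i<N$ and all $\mu$.*

*Proof.* Part (a) is the singular value bound with $t^2=\alpha N$. For (b), apply that bound to each set of $k$ rows with $t^2=\alpha N+2k\ln(eN/k)$, and take a union bound.

For (c), intersections of four half-spaces have VC dimension at most $CM$. Their frequencies are therefore all accurate to $C\sqrt\alpha$, which settles $\phi=1$. Next write

$$
(y\cdot x)_+=\int_0^\infty\mathbf 1\{y\cdot x>u\}\,du .
$$

The range $u\le u_*=\sqrt{\ln(1/\alpha)}$ contributes an error of at most $C\sqrt{\alpha L}$. Since $\mathbb P(y\cdot\chi>u)\le e^{-u^2/2}$, the remaining expectation is at most $\sqrt\alpha$. Also, at most $C\sqrt\alpha N$ rows have $y\cdot\xi_i>u_*$. By (b) and the Cauchy–Schwarz inequality, they contribute at most $C\sqrt{\alpha L}$.

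Part (a) gives $\|Q\|\le2$, and so $|A_{ij}|\le2\alpha$. In Case 1, part (d) now follows from $A\xi^\mu=\xi^\mu$.

In Case 2, the quantity in (d) is $1-2/N$ plus $1/N$ times a sum of fewer than $MN$ independent signs. By Hoeffding's inequality and a union bound, (d) fails with probability at most $NM\exp(-\nu^2N/(128M))\le N^{-10}$. ∎

From now on we work on this event, and the argument is deterministic. Note that $\delta L/\nu\to0$ as $\varepsilon\to0$. By (a), every state satisfies

$$
\|m\|\le1+\delta,\qquad|m_j|+|m_k|\le1+|G_{jk}|\le1+\delta\quad(j\ne k).\tag{13}
$$

This proves assertion 2 of the theorem.

**The hub weights exist.** Let $J=\{i<N:\tau_i\ge1/2\}$. The convex set $\{N^{-1}\sum_{i\in J}x_i\xi_i:|x_i|\le1\}$ has support function $N^{-1}\sum_{i\in J}|y\cdot\xi_i|$. By (c) and $\mathbb E|y\cdot\chi|\ge1/\sqrt3$, this is at least $c$ for every unit $y$. The set therefore contains the ball of radius $c$ about the origin.

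Write $\tau_i=\int_0^1(\mathbf 1\{\tau_i>x\}-\mathbf 1\{\tau_i<-x\})\,dx$. Then (c) gives

$$
\frac1N\Big\|\xi_N-\sum_{i<N}\tau_i\xi_i\Big\|\le4\delta+2\alpha .
$$

So (2) can be solved with corrections of size $C\delta\le\nu/8$ supported on $J$. Fix any solution of (2).

**Lemma A.5** (One update). *Put $u(V)=(1+\nu)Qm(V)$. Then $\|u(V)-m(V)\|\le2\nu\|m(V)\|$. For every state $V$ with successor $V'$,*

$$
\|u(V')-T_{\tilde g}(u(V))\|\le C\nu .
$$

*Proof.* The first claim follows from (a). Write $u=u(V)$ and $Y_i=\xi_i\cdot u+\tau_iv_N$. For $i<N$,

$$
|X_i-Y_i|\le5\alpha+\tfrac\nu8\mathbf 1\{\tau_i\ge\tfrac12\}.
$$

Thus $v_i'=\operatorname{sign}Y_i$, except possibly when $|Y_i|\le5\alpha$, or when $\tau_i\ge1/2$ and $|Y_i|\le\nu$.

Each exception is an intersection of at most three half-spaces in $(\xi_i,\tau_i)$. The density of $\tau_i$ is at most $1+\rho\varepsilon^{-6}$ everywhere, and at most $2$ on $[1/2,1]$. For fixed $u$, $v_N$ and $\xi_i$, each exception therefore has probability at most $C\nu$.

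Part (c) is uniform over $u$ and $v_N$. It shows that the exceptional neurons change $y\cdot m(V')$ by at most $C\nu$, for every unit $y$. The hub changes it by at most $2\alpha$.

Finally, $\mathbb E\operatorname{sign}(x\pm\tau_1)=\tilde g(x)$. By (c), the vector $N^{-1}\sum_i\xi_i\operatorname{sign}Y_i$ is within $4\delta$ of $T_{\tilde g}(u)$. Passing from $m(V')$ to $u(V')$ costs at most $4\nu$. ∎

Let $V(0)$ be $\varepsilon$-clear. After relabeling and changing signs, its nearest signed message is $\xi^1$. Write $u(t)=u(V(t))$, $\sigma_t=\|u(t)\|$ and $d_t=d(u(t))$. Clearness and Lemma A.5 give

$$
d_0\ge\tfrac\varepsilon2(\sigma_0+\varepsilon^6).\tag{14}
$$

**Phase 1: amplification.** Let $t_0$ be the first time with $\sigma_t>1/4$. We show that

$$
t_0\le CL,\qquad z(u(t_0))\ge\varepsilon/(56L).\tag{15}
$$

For $t_0=0$ this follows from (14), so assume $t_0>0$.

Suppose $\sigma_t\le1/4$ and $d_t>0$. The variable $R_{12}+d_tU$ in (5) has second moment at most $\sigma_t^2$. It therefore lies in $[-2\sigma_t,2\sigma_t]$ with probability at least $3/4$. On that interval, $h'\ge1/(L(2\sigma_t+\varepsilon^6))$. From (3), (5), (6) and Lemma A.5,

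$$
d_{t+1}\ge(1-\rho)(2-5\sigma_t^2)d_t+\frac{\rho\,d_t}{3L(\sigma_t+\varepsilon^6)}-C\nu,\tag{16}
$$

$$
1.6\,\sigma_t-C\nu\le\sigma_{t+1}\le2\sigma_t+2\rho.\tag{17}
$$

At $t=0$, (14) and (16) give $d_1\ge\varepsilon\sigma_0/2+\rho\varepsilon/(7L)$. The ratio $\ell_t=d_t/(\sigma_t+2\rho)$ therefore satisfies $\ell_1\ge\varepsilon/(28L)$.

Also $\sigma_1\ge d_1\ge\rho\varepsilon/(7L)$, which exceeds any fixed multiple of $\nu$. So (17) gives $\sigma_{t+1}\ge1.5\sigma_t$ for $1\le t<t_0$. Hence $t_0\le CL$ and $\sum_{1\le t<t_0}\sigma_t^2\le9/80$.

While $\ell_t\ge\varepsilon/(56L)$, the middle term of (16) exceeds $C\nu$. In that case

$$
\ell_{t+1}\ge(1-\rho)(1-\tfrac52\sigma_t^2)\,\ell_t .
$$

The product of these factors over $1\le t<t_0$ is at least $1-9/32-CL\rho\ge1/2$. By induction, $\ell_t\ge\varepsilon/(56L)$ for $1\le t\le t_0$. This proves (15).

**Phase 2: selection.** Define $w(0)=m(V(0))/(1+\delta)$ and $w(t)=T(u(t-1))$ for $t\ge1$. These vectors lie in $D$, the first by (13). Since $\|T_{\tilde g}(u)-T(u)\|\le2\rho$ for all $u$, Lemma A.5 gives $\|w(t)-u(t)\|\le3\rho$. As $T$ is $2$-Lipschitz,

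$$
\|w(t+1)-T(w(t))\|\le6\rho .
$$

By (15), $\|w(t_0)\|\ge1/5$ and $z(w(t_0))\ge\zeta:=\varepsilon/(60L)$.

Let $\beta_0$ be the absolute constant chosen in Phase 3. For small $\varepsilon$ we have $6\rho\le c_{\beta_0}\zeta^3$, so Theorem 1 applies. Within $CL^2/\varepsilon^2$ further steps, $w_1(t)\ge1-\beta_0$, and hence $m_1(V(t))\ge1-2\beta_0$. At that time at most $\beta_0N$ neurons disagree with $\xi^1$.

**Phase 3: cleaning.** Suppose $k=\beta N$ neurons other than the hub are wrong, where $\beta\le\beta_0$. Let $e$ be $V-\xi^1$ with its last entry set to zero. By (d) and (2), for $i<N$ and either state of the hub,

$$
\xi_i^1X_i\ge1-|\tau_i|+\tfrac\nu2-2|(A^\circ e)_i|.\tag{18}
$$

Let $k\ge1$, and suppose that more than $k/2$ non-hub neurons are wrong after the update. Choose a set $S$ of $\lfloor k/2\rfloor+1\le k$ of them. Apply (b) to $S$ and to the support of $e$, and use $|A_{ii}|\le2\alpha$. This gives

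$$
\|(A^\circ e)_S\|\le\kappa\|e\|=2\kappa\sqrt k,\qquad\kappa=C\big(\alpha+\beta\ln(e/\beta)\big).
$$

At least half of the neurons in $S$ thus have $|(A^\circ e)_i|\le4\kappa$. A neuron that ends up wrong has $\xi_i^1X_i\le0$. By (18), more than $\beta N/4$ neurons satisfy

$$
1-|\tau_i|+\nu/2\le8\kappa.\tag{19}
$$

In particular $\kappa\ge\nu/16$. Since $\alpha$ is much smaller than $\nu$, this implies

$$
\beta\ge c\nu/L,\qquad\kappa\le C\beta\ln(e/\beta)\le C\beta L .
$$

For $0\le x\le1/2$,

$$
\mathbb P(1-|\tau_1|\le x)=1-\tilde g(1-x)\le\frac{\pi^2x^3}6+\frac{2\rho x}L .
$$

Take $\beta_0$ small enough that $8\kappa\le1/2$. By (c), the fraction of neurons satisfying (19) is at most

$$
C\big(\beta\ln(e/\beta)\big)^3+C\rho\beta+2\delta .
$$

Fix the absolute constant $\beta_0$ so that the first term is at most $\beta/8$ for all $\beta\le\beta_0$. For small $\varepsilon$, the other two terms total less than $\beta/8$, because $\beta\ge c\nu/L$. This is a contradiction.

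So the number of errors is at least halved at every update. Once it is zero, (18) keeps it zero. The hub then receives $X_N=\xi_N^1$ by (2), so one more update produces $\xi^1$, which is fixed.

The total time is at most $CL^2/\varepsilon^2+\log_2N\le\varepsilon^{-3}+\log_2N$. ∎

### A.4 PROOFS OF COROLLARIES 2–4

*Proof of Corollary 2.* A state within $(1/4-\varepsilon)N$ of $\xi^1$ has $m_1\ge1/2+2\varepsilon$. By (13), its gap is at least $4\varepsilon-\delta$, so it is $\varepsilon$-clear.

For assertion 1, one of $\pm\xi^2$ is within distance $N/2$ of $\xi^1$. The two balls of radius $\lceil N/4\rceil$ therefore meet.

For assertion 2, the first row of $W$ must be nonzero, since otherwise neuron $1$ never changes. If all messages are fixed, then $\sum_{j\ne1}W_{1j}\xi_1^\mu\xi_j^\mu\ge0$ for every $\mu$. So the $M$ independent uniform sign vectors $(\xi_1^\mu\xi_j^\mu)_{j\ne1}$ all avoid some open half-space bounded by a hyperplane through the origin. Every such half-space has probability at least $1/4$. For $M\ge CN$, the uniform frequency bound with $t=N$ excludes this. ∎

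*Proof of Corollary 3.* Take a uniform state at the given distance from $\xi^1$. Then $m_1\ge2\varepsilon$, and $|\mathbb Em_j|=|m_1G_{1j}|\le\delta$ for $j\ge2$. Hoeffding's inequality for sampling without replacement gives

$$
\mathbb P(|m_j-\mathbb Em_j|>\varepsilon/4)\le2e^{-\varepsilon^2N/64}.
$$

Outside these events, the gap is at least $7\varepsilon/4-\delta$. By (13), the state is then $\varepsilon$-clear with nearest message $\xi^1$. ∎

*Proof of Corollary 4.* Theorem 2 applies with probability tending to one. By Markov's inequality, it remains to show that a fixed state is $\varepsilon$-clear with probability $1-o(1)$ over the messages.

Put $\Delta=N^{-1/120}$. Since $\mathbb E\|m\|^2=M/N$, we have $\|m\|\le\sqrt{M/N}\,\ln N$ with probability $1-o(1)$. For $M\le N^{1/6}$ and large $N$, this implies

$$
\sqrt N(\varepsilon\|m\|+\varepsilon^7)\le\Delta .
$$

The variables $Y_\mu=\sqrt N|m_\mu|$ are independent. With probability $1-o(1)$, all are at most $y_*=2\sqrt{\ln N}$. The local de Moivre–Laplace theorem gives, uniformly for $0\le y\le y_*$,

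$$
\mathbb P(y\le Y_\mu\le y+\Delta)\le C\Delta e^{-y^2/2}\le C\Delta(1+y)\,\mathbb P(Y_\mu>y).
$$

Condition on $Z_\mu=\max_{j\ne\mu}Y_j$ and sum over $\mu$. The two largest values differ by at most $\Delta$ with probability at most

$$
o(1)+C\Delta(1+y_*)\sum_\mu\mathbb P(Y_\mu>Z_\mu).
$$

The events in the sum are disjoint, so the bound is $o(1)$. ∎

## B RELATED WORKS

### B.1 CAPACITY AND ERROR CORRECTION

For Hebbian weights, McEliece et al. (1987) and Burshtein (1994) treat random errors, and Komlós & Paturi (1988) treat arbitrary errors. Exact recall in these works concerns loads of order $N/\ln N$. Projection weights make linearly many messages exact fixed points (Personnaz et al., 1985; Kanter & Sompolinsky, 1987), but they retain the mixture of Section 5. The linear upper bound in Corollary 2 is a version of the argument of Cover (1965). Hillar & Tran (2014) and Chaudhuri & Fiete (2017) robustly store far more states, but those states are structured sets rather than given random messages.

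### B.2 NEAREST-NEIGHBOR DECODING

Montgomery & Vijaya Kumar (1986) documented the shortcomings of the Hebbian network as a nearest-neighbor algorithm. Other architectures address the task through an extra layer with one unit per message (Lippmann, 1987) or through higher-order interactions (Krotov & Hopfield, 2016; Ramsauer et al., 2021). We know of no earlier theorem giving worst-case nearest-message recall, or the radius $1/4$, for linearly many random messages in a symmetric pairwise network without hidden neurons.

### B.3 SPURIOUS STATES AND NOISE

Gayrard (2025) constructs large families of stable mixtures. Viana & Coolen (1993) compute basin sizes for up to eighteen messages by iterating the overlap map.

The idea that noise destabilizes mixtures is due to Amit et al. (1985), whose mean-field equations correspond to $T_f$ with $f$ a hyperbolic tangent. Thermal noise also corrupts the recalled message, whereas the thresholds used here are frozen and bounded. Karbasi et al. (2014) found a benefit of bounded internal noise in a different memory architecture.

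Smoothing a one-bit response with random thresholds is the classical technique of dithering; Dirksen & Mendelson (2021) prove uniform guarantees for it in compressed sensing. The function $F$ in Appendix A.1 is a standard Lyapunov function for such iterations (compare Marcus & Westervelt, 1989). The new ingredient is the identity $g''=-\pi^2(g-\operatorname{clip})$. It survives averaging over the interference from all other messages, and so gives a comparison that is uniform in $M$.
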